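# Sharp Block Thresholds for Learning Ising–Gaussian–Poisson Mixed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block directed Markov random fields (BDMRFs) combine variables of different types by chaining conditional random fields along an ordered list of blocks. Chaining lifts normalizability restrictions of undirected mixed models. We determine its statistical cost as a function of the number of blocks. We study pairwise BDMRFs on $p$ binary, Gaussian and Poisson variables with known blocks and ordering, degree at most $d$, and edge weights of magnitude at least $\beta$. The total weight at each node is bounded, and the Gaussian variables have unit conditional variance and diagonally dominant interactions. With two blocks, $O(d\beta^{-2}\log p)$ samples recover the graph, with no moment, Hessian or incoherence assumption. With three blocks, $p\ge 6d$ and $\beta\lesssim1/d$, the minimax sample size is $\beta^{-2}\log p\cdot\exp(d^{1-o(1)})$. With four blocks it is $\beta^{-2}\exp(p^{1-o(1)})$, already at degree three and for arbitrarily small constant weights. We identify both $o(1)$ terms up to constant factors. Finally, if counts enter later blocks through $\log^\alpha(1+x)$ with $\alpha\ge1$, the two-block guarantee extends to $m$ blocks when $\alpha^{m-2}<2$ and fails when $\alpha^{m-2}>2$.

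## 1 Introduction

### 1.1 Motivation

Undirected graphical models with exponential family node-conditionals cannot express some basic dependencies. Two Poisson variables cannot interact positively, and a Poisson variable cannot interact with a Gaussian one, because the resulting densities are not integrable [2, 3, 4]. Yang, Ravikumar, Allen, Baker, Wan and Liu [1] removed this obstacle by placing such variables in different blocks and normalizing each block given its predecessors. The weights between blocks are then unrestricted, and any number of blocks can be chained.

The same paper gives a learning guarantee when the blocks and their order are known [1, Theorem 8]. It requires about $d^2\log p$ samples, up to a squared logarithmic factor. It also requires the edge weights to exceed a multiple of $\rho_{\min}^{-1}\sqrt{d\log p/n}$, where $\rho_{\min}$ is the least eigenvalue of a Hessian. For Ising models such spectral hypotheses can be dropped: bounds on the weights alone give a sample size logarithmic in $p$ [5, 6]. We ask whether the guarantee for BDMRFs can be improved in the same way.

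There is a reason for doubt. Let $U_1$ be Poisson with mean one, and let $U_{j+1}$ given $U_j$ be Poisson with mean $e^{aU_j}$. This is a valid BDMRF for every $a>0$, but
$$\mathbb E\,U_3=\mathbb E\exp\{(e^a-1)e^{aU_1}\}=\infty .$$
Heavy tails alone do not prevent learning. What matters is how far a rare large count can travel through the undirected edges of a block, and this leads to sharp thresholds in the number of blocks.

### 1.2 Background and Related Work

**Node-wise estimators.** Guarantees for penalized node-wise regression in exponential family and mixed models [3, 4] assume conditions on Fisher information and on moments. For log-linear Poisson DAGs, Park and Park [7] obtain a sample size of order $d^2\log^9p$. They assume eigenvalue and incoherence conditions, and that all observations and rates are $O(\log\max\{n,p\})$. Other finite-sample results cover bounded continuous variables [8], polynomial exponential families [9] and generalized linear DAGs [10].

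**Minimax bounds.** The lower bounds of Santhanam and Wainwright [11] for Ising models, and of Ghoshal and Honorio [12] for Bayesian networks, are logarithmic in $p$ when degrees and weights are fixed. We know of no earlier bound for BDMRFs that is superlogarithmic in that regime, or that locates a threshold in the number of blocks.

**Methods.** Our estimator is a minimum distance estimator in the style of Yatracos [13]. Risk bounds for exponential family regression that hold for every design distribution were obtained by Baraud and Chen [14]. Passing from prediction error to parameter error by changing one coordinate is standard for discrete models [6]. The additional task here is to control this step for unbounded variables and for normalizers that depend on the data. The explosive behavior of log-linear count regressions, and its repair by a logarithmic transform, are familiar in time series analysis [15, 16].

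### 1.3 Summary & Organization

Section 2 defines the model class and two families of hard examples. Section 3 presents the estimator and the results summarized below. The restrictions on $p,d,\beta$ under which the last two rows are sharp are given in Theorems 2 and 3.

| Blocks | Minimax sample size |
|---|---|
| $m\le2$ | $O(d\beta^{-2}\log p)$ |
| $m=3$ | $\beta^{-2}\log p\cdot\exp(d^{1-o(1)})$ |
| fixed $m\ge4$, fixed $d\ge3$ | $\beta^{-2}\exp(p^{1-o(1)})$ |

Section 3 also shows that the last row needs both directed and undirected edges, and studies covariate functions that restore the first row. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 BDMRFs with Local Parameter Bounds

### 2.1 Model Specification

The $p\ge2$ nodes are split into ordered blocks $V_1,\dots,V_m$, which may be empty. Each node has one of three types:

- *binary*, with values $\pm1$ and $M_s(x)=0$;
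- *Gaussian*, with real values and $M_s(x)=-x^2/2$;
- *Poisson*, with values $0,1,\dots$ and $M_s(x)=-\log x!$.

There is a weight $\theta_s$ for each node and a weight $\theta_{st}=\theta_{ts}$ for each pair of distinct nodes. The joint density is the product of the conditional densities
$$
\log\mathbb P[X_{V_i}\mid X_{V_{<i}}]=\sum_{s\in V_i}\Big(\theta_s+\sum_{t\in V_{<i}}\theta_{st}\widetilde X_t\Big)X_s+\sum_{\{s,t\}\subseteq V_i}\theta_{st}X_sX_t+\sum_{s\in V_i}M_s(X_s)-A_i(X_{V_{<i}}).
$$
We call the expression in parentheses the *field* of $s$. Here $\widetilde X_t=\psi(X_t)$ for a Poisson node and $\widetilde X_t=X_t$ otherwise. Until Section 3.4 we take $\psi(x)=x$, the linear covariate function of [1]. Pairs with $\theta_{st}\neq0$ are edges. They are undirected within a block and directed between blocks.

### 2.2 Normalizability and Parameter Bounds

Fix $\lambda>0$, and let $1\le d\le p$ and $0<\beta\le1$. We impose three conditions.

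**(C1)** Within a block, Poisson–Poisson weights are nonpositive and Gaussian–Poisson weights vanish. At each Gaussian node, the absolute weights to Gaussian nodes of its own block sum to at most $1/2$.

**(C2)** Every node satisfies $|\theta_s|+\sum_t|\theta_{st}|\le\lambda$.

**(C3)** Every node meets at most $d$ edges, and every edge has $|\theta_{st}|\ge\beta$.

Condition (C1) ensures normalizability. Given its binary variables, a block splits into a Gaussian factor with positive definite precision matrix and a Poisson factor bounded by a product of Poisson weights.

Let $n_m(p,d,\beta)$ be the least $n$ with the following property. For every assignment of types and blocks, some estimator that knows the assignment recovers the edge set from $n$ independent samples with probability at least $2/3$, for all weights satisfying (C1)–(C3).

Unless stated otherwise, the positive constants $c,C,d_0,p_0$ depend only on $m,\lambda,\psi$. We write $\log^{(k)}$ for the $k$-fold logarithm, with $\log^{(0)}x=x$, and set
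$$
a=\tfrac16\min\{\lambda,1\},\qquad \ell_k(x)=\log^{(k)}x\cdot\log^{(k+1)}x .
$$
For $k\ge2$ we have $\ell_k(x)=o(\log x)$, so $xe^{-C\ell_k(x)}=x^{1-o(1)}$.

### 2.3 Examples

All node weights in these examples are zero, and unused nodes are isolated. A *chain* is a directed path $U_1\to U_2\to\cdots$ of Poisson nodes with $U_j\in V_j$ and edge weights $a$.

**Poisson hub models.** Take $k=d-1$ disjoint chains of length $m$. Add a Poisson node $S\in V_m$, joined to the end of each chain by an undirected edge of weight $-a/k$. The other $p-mk-1$ nodes are Poisson nodes $Q_1,Q_2,\dots$ in $V_1$. Model $j$ has one more edge, $Q_j\to S$, of weight $-\beta$. For $d\ge2$ and $\beta\le a/d$, these models satisfy (C1)–(C3).

**Poisson–Gaussian–Ising models.** In $V_m$, place Gaussian nodes on a complete binary tree with $k$ leaves and edge weights $a$. Each leaf receives a directed edge of weight $a$ from the end of its own chain of length $m-1$. Each leaf is also joined, with weight $a$, to its own binary node in $V_m$. Finally, put any graph $F$ of maximum degree two on the binary nodes, with weights $\beta\le a$. These models have $(m+2)k-1$ nodes and satisfy (C1)–(C3) with $d=3$.

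In the first family, one large count among the neighbors of $S$ forces $S$ to zero. In the second, the tree carries one large count to every binary node at once.

## 3 Learning BDMRFs

### 3.1 The Estimator

For $s\in V_i$, the *covariates* of $s$ are $\widetilde X_t$ for $t\in V_{<i}$ and $X_t$ for $t\in V_i\setminus\{s\}$. Its natural parameter given the covariates is
$$
\eta_s(X)=\theta_s+\sum_{t\in V_{<i}}\theta_{st}\widetilde X_t+\sum_{t\in V_i\setminus\{s\}}\theta_{st}X_t .
$$
Given the covariates, $X_s>0$ has probability $g_s(\eta_s)$. For binary, Gaussian and Poisson nodes, $g_s(\eta)$ is respectively $(1+e^{-2\eta})^{-1}$, $\Phi(\eta)$ and $1-\exp(-e^\eta)$.

For an affine function $f$ of at most $d$ covariates, define
$$
D_n(f)=\sup_\Gamma\Big|\frac1n\sum_{j=1}^n\Big(\mathbf 1\{X_s^{(j)}>0\}-g_s\big(f(X^{(j)})\big)\Big)\mathbf 1\{X^{(j)}\in\Gamma\}\Big| ,
$$
where $\Gamma$ ranges over the sets $\{f'>0\}$ with $f'$ affine in at most $2d$ covariates. Let $\widehat\eta_s$ minimize $D_n$ to within $1/n$. We report an edge $\{s,t\}$ when the coefficient of covariate $t$ in $\widehat\eta_s$ exceeds $\beta/2$ in absolute value. This estimator attains every upper bound below.

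### 3.2 Two and Three Blocks

**Theorem 1.** *If $m\le2$, then $n_m(p,d,\beta)\le Cd\beta^{-2}\log p$.*

Thus the desired improvement is possible for the elementary two-block models of [1] with these three types. The factor $\beta^{-2}\log p$ is necessary already for Ising models [11]. A third block changes the dependence on the degree.

**Theorem 2.** *Let $d\ge d_0$, $p\ge6d$ and $\beta\le a/d$. Then*
$$
\exp\big(de^{-C\ell_2(d)}\big)\ \le\ \frac{n_3(p,d,\beta)}{\beta^{-2}\log p}\ \le\ \exp\big(de^{-c\ell_2(d)}\big).
$$
*The lower bound holds for the Poisson hub models. For every fixed $d$, and all $p$ and $\beta$, we have $n_3(p,d,\beta)=O(\beta^{-2}\log p)$.*

### 3.3 Four or More Blocks

With four blocks, bounded degree no longer helps.

**Theorem 3.** *Let $m\ge4$, $p\ge p_0$, $3\le d\le p^{1/(2m)}$ and $\beta\le a$. Then*
$$
\exp\big(pe^{-C\ell_{m-2}(p)}\big)\ \le\ \beta^2\,n_m(p,d,\beta)\ \le\ \exp\big(pe^{-c\ell_{m-2}(p)}\big).
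$$
*Moreover, there are Poisson–Gaussian–Ising models with at least $p/(2m+4)$ binary nodes in which any two choices of $F$ give laws at total variation distance at most $\exp(-pe^{-C\ell_{m-2}(p)})$.*

So a whole subgraph on a constant fraction of the nodes can be invisible. This holds for every $\lambda>0$, so there is no weak-coupling regime that escapes it. If each block must contain a single type, five blocks give the same lower bound as $m=4$ (Appendix A.5).

Theorem 3 does not contradict [1, Theorem 8]. It shows that the Hessian hypothesis there cannot be replaced by (C1)–(C3), for any estimator. The next result isolates the cause. We call the graph of undirected Gaussian–Gaussian edges the *Gaussian graph*.

**Proposition 1.** *Fix $m$ and $d$.*

*(a) If the Gaussian graph has no edges, then $O(\beta^{-2}\log p)$ samples suffice. In particular, this holds for DAGs of bounded depth and degree.*

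*(b) The same holds if $m\le4$ and every ball of radius $j$ in the Gaussian graph has at most $K(1+j)^K$ nodes, for a fixed $K$.*

*(c) If $m=5$, $d=3$ and $\beta\le a$, then $\beta^{-2}\exp(p^{1-o(1)})$ samples are necessary even when the Gaussian graph is a path.*

Neither undirected models nor DAGs of bounded depth and degree exhibit the failure in Theorem 3. It comes from combining the two kinds of edges. Restricting the Gaussian graph to a lattice postpones it by exactly one block.

### 3.4 Nonlinear Covariate Functions

The framework of [1] allows arbitrary covariate functions. It is therefore natural to damp the counts before they enter later blocks.

**Theorem 4.** *Let $m\ge2$ and $\psi(x)=\log^\alpha(1+x)$ with $\alpha\ge1$.*

*(a) If $\alpha^{m-2}<2$, then $n_m(p,d,\beta)\le Cd\beta^{-2}\log p$.*

*(b) If $\alpha^{m-2}>2$, $p\ge2md$ and $\beta\le a/d$, then $n_m(p,d,\beta)\ge\beta^{-2}\log p\cdot\exp(d^{1-o(1)})$ as $d\to\infty$.*

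*The conclusion of (b) also holds for $m=3$ and $\psi(x)=x^\varepsilon$, for any fixed $\varepsilon\in(0,1]$.*

Within this scale, $\log(1+x)$ is the only choice that works for every fixed number of blocks. A square-root transform already fails at three.

## 4 Discussion

Under (C1)–(C3), the guarantee of [1] can be freed of distributional hypotheses for two blocks, and for three blocks at bounded degree. It cannot be extended further over this class unless the covariate function is changed.

Several limitations should be noted. The hard models in Theorems 2 and 3 contain variables of infinite mean, and the variables whose edges are hidden are constant with overwhelming probability. The lower bounds do not apply to subclasses with bounded moments. They are also asymptotic, and $d_0,p_0$ can be very large. Our estimator searches over supports, so the upper bounds concern sample size only.

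The choice of types matters too. With exponential variables, even two blocks can require $\exp(d^{\Omega(1)})$ samples when $\lambda>2$ (Appendix A.4). We leave open the boundary case $\alpha^{m-2}=2$ and the need for the factor $d$ in Theorem 1.

## Appendix

Besides the inequalities of Fano and Pinsker, we use two standard results.

- **Harris's inequality** [17]. Decreasing events in finitely many independent real variables satisfy $\mathbb P(\bigcap E_j)\ge\prod\mathbb P(E_j)$.
- **The VC inequality** [18, Section 8.3]. For a class of sets of VC dimension $v$, the expected supremum of $|\mathbb P_n-\mathbb P|$ is at most $C\sqrt{v/n}$.

Sections A.1 and A.2 apply to both $\psi(x)=x$ and $\psi(x)=\log^\alpha(1+x)$. Both functions are nondecreasing, vanish at zero, and satisfy
$$
\frac{c}{1+x}\le\psi(x+1)-\psi(x)\le C\qquad(x=0,1,\dots).\tag{1}
$$
In particular, $\psi(y)\le Cy$ for $y\ge1$.

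### A.1 A Monotone Envelope

We first dominate the model by increasing functions of independent variables. Take independent $\xi_u$, one for each nonbinary node. For Gaussian $u$, let $\xi_u\sim|N(0,1)|$. For Poisson $u$, let $\xi_u\ge1$ have tail
$$\mathbb P(\xi_u>y)=\exp\{-(y\log y-y+1)\},\qquad y\ge1.$$
The Gaussian tail is also bounded by this expression.

Within a block, let $J$ be the matrix of Gaussian–Gaussian weights. Put $R=\sum_{j\ge0}|J|^j$, with absolute values taken entrywise. By (C1), the row sums of $R$ are at most $2$. For $u\in V_i$, define recursively
$$
B_u=\lambda+\sum_{t\in V_{<i}}|\theta_{ut}|\widetilde H_t,\qquad
H_u=\begin{cases}1&u\text{ binary},\\ e^{B_u}\xi_u&u\text{ Poisson},\\ 1+\sum_vR_{uv}(B_v+\xi_v)&u\text{ Gaussian}.\end{cases}
$$
Here $\widetilde H_t=\psi(H_t)$ for Poisson $t$ and $\widetilde H_t=H_t$ otherwise. Each $H_u$ is at least one and is nondecreasing in $\xi$.

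**Lemma 1.** *There is a coupling in which $|X_u|\le H_u$ for all $u$. In this coupling, fix $X_{V_{<i}}$ and change each field in block $i$ by at most $\kappa$. Under the resulting conditional law, the mean of $|X_u|$ is at most $C_\kappa H_u$ for each $u\in V_i$.*

*Proof.* Generate the blocks in order. In each block, first draw the binary variables from their conditional law. For a nonbinary node $u$, let $b_u$ be its field plus the contribution of its binary neighbors in the block. By induction, $|b_u|\le B_u$. The Gaussian and Poisson variables are now conditionally independent.

Generate the Gaussian vector as $(I-J)^{-1}b+(I-J)^{-1/2}Z$, where $Z$ is a fresh standard normal vector, and set $\xi_v=|Z_v|$. The power series of both matrices have coefficients in $[0,1]$. Their entries are therefore bounded in absolute value by those of $R$, which gives $|X_u|\le H_u$.

Generate the Poisson variables one at a time. Their mutual weights are nonpositive. Hence the law of $X_u$, given everything drawn so far, is a mixture of Poisson laws with means at most $\mu=e^{B_u}\ge1$. By Chernoff's bound,
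$$\mathbb P(\mathrm{Poi}(\mu)>\mu y)\le e^{-\mu(y\log y-y+1)}\le\mathbb P(\xi_u>y),\qquad y\ge1.$$
Drawing $X_u$ and $\xi_u$ by quantile transforms of one fresh uniform variable gives $X_u\le\mu\xi_u$.

After the fields are changed, the same representation bounds the mean of $|X_u|$ by $e^{B_u+\kappa}$ for Poisson $u$, and by $\sum_vR_{uv}(B_v+\kappa+1)$ for Gaussian $u$. Both are at most $C_\kappa H_u$. ∎

### A.2 From the Envelope to Graph Recovery

**Lemma 2.** *With probability at least $2/3$, for all $s$ simultaneously,*
$$\mathbb E_X\big|g_s(\widehat\eta_s(X))-g_s(\eta_s(X))\big|\le C\sqrt{d\log p/n}.$$

*Proof.* Let $\mathcal A$ consist of the sets $\{f>0\}\cap\{f'>0\}$, where $f$ and $f'$ are each affine in at most $2d$ coordinates of $(X,\widetilde X)$. By Sauer's lemma, $\mathcal A$ induces at most $(2p+1)^{4d}(v+1)^{4d+2}$ subsets of $v$ points. Its VC dimension is thus at most $Cd\log p$. By the VC and Markov inequalities, with probability at least $2/3$,
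$$\Delta:=\sup_{\mathcal A}|\mathbb P_n-\mathbb P|\le C\sqrt{d\log p/n}.$$

Each $g_s$ is a continuous distribution function, so $g_s(f)=\int\mathbf 1\{f-z>0\}\,dg_s(z)$. Thus $g_s(f)\mathbf 1_\Gamma$ is a mixture of indicators of sets in $\mathcal A$. The set $\{X_s>0\}\cap\Gamma$ also lies in $\mathcal A$. If $D$ is the population version of $D_n$, it follows that $|D_n-D|\le2\Delta$ uniformly.

Since $D(\eta_s)=0$, we obtain $D(\widehat\eta_s)\le4\Delta+1/n$. Now take $\Gamma=\{\widehat\eta_s>\eta_s\}$ and $\Gamma=\{\widehat\eta_s<\eta_s\}$. As $g_s$ is increasing, the expectation in the statement is at most $2D(\widehat\eta_s)$. ∎

For a node $s$ and a covariate $t$ of $s$, put
$$W_{st}=H_s+H_t+\sum_u(|\theta_{su}|+|\theta_{tu}|)H_u .$$

**Lemma 3.** *Let $f$ be affine in the covariates of $s$, and suppose its coefficient of $t$ differs from $\theta_{st}$ by at least $\beta/2$. Then for every $L\ge1$,*
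$$\mathbb E\big|g_s(f(X))-g_s(\eta_s(X))\big|\ge\beta e^{-CL^2}\,\mathbb P(W_{st}\le L).$$

*Proof.* Let $\tau$ flip coordinate $t$ if it is binary, and add one to it otherwise. This map is injective and preserves the product of counting and Lebesgue measures onto its image. Write $P(x)$ for the joint density.

Let $T$ be the set of configurations $x$ such that

1. $|x_t|\le L$ and $P(\tau x)\ge e^{-CL}P(x)$;
2. $|\eta_s|\le CL$ at both $x$ and $\tau x$;
3. if $s$ is Poisson, then $e^{\eta_s}\le CL$ at both $x$ and $\tau x$.

We claim that $W_{st}\le L$ implies $X\in T$. Lemma 1 gives $|X_t|\le L$ and $|\eta_s(X)|,|\eta_t(X)|\le CL$. For Poisson $s$, (C1) gives $\eta_s(X)\le B_s\le\log H_s$. By (1), applying $\tau$ changes $\eta_s$ by at most $C$. This proves items 2 and 3.

It remains to compare the densities. In the block containing $t$, the normalizer is unchanged. The log density there changes by
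$$\big((\tau X)_t-X_t\big)\eta_t(X)+M_t((\tau X)_t)-M_t(X_t),$$
which is at most $CL$ in absolute value. In a later block $V_k$, the mean value theorem shows that the change is
$$\delta\sum_{u\in V_k}\theta_{ut}\big(X_u-\overline{\mathbb E}X_u\big).$$
Here $\delta$ is the change in $\widetilde X_t$, so $|\delta|\le C$, and $\overline{\mathbb E}$ is the conditional mean at intermediate fields. By Lemma 1, these changes total at most $C\sum_u|\theta_{ut}|H_u\le CL$ in absolute value. This proves the claim.

Now take $x\in T$. By (1), $\tau$ changes covariate $t$ by at least $c/L$ in absolute value. Hence $|f-\eta_s|\ge c\beta/L$ at $x$ or at $\tau x$. By items 2 and 3, $g_s'\ge e^{-CL^2}$ within distance one of both $\eta_s(x)$ and $\eta_s(\tau x)$. For $G=|g_s(f)-g_s(\eta_s)|$, monotonicity of $g_s$ then gives $G(x)+G(\tau x)\ge\beta e^{-CL^2}$. Finally,
$$2\,\mathbb EG\ge\int_T\big[G(x)P(x)+G(\tau x)P(\tau x)\big]\ge\beta e^{-CL^2}\,\mathbb P(X\in T).\qquad∎$$

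Lemmas 2 and 3 together give the following bound. **If $\mathbb P(W_{st}\le L)\ge\pi$ for all pairs $s,t$, the estimator recovers the graph with probability at least $2/3$ once**
$$n\ge C\,d\beta^{-2}\log p\cdot e^{CL^2}\pi^{-2}.\tag{2}$$
Indeed, every coefficient error is then smaller than $\beta/2$.

Below, $\mathcal N$ denotes the set consisting of $s$, $t$ and their neighbors. We have $|\mathcal N|\le2d+2$ and $W_{st}\le(2+2\lambda)\max_{u\in\mathcal N}H_u$.

### A.3 Proof of Theorem 1

Let $r\ge1$. Integrating the tail of $\xi_u$, and using $\sup_y\{(r+2)y-y\log y\}=e^{r+1}$, gives $\mathbb Ee^{r\xi_u}\le\exp(e^{Cr})$.

For $u\in V_1$, we have $B_u=\lambda$. So $H_u$ is at most a constant times a convex combination of variables $1+\xi_v$. Jensen's inequality gives $\mathbb Ee^{rH_u}\le\exp(e^{Cr})$. A second application, using (C2), gives $\mathbb Ee^{rB_u}\le\exp(e^{Cr})$ for $u\in V_2$.

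Now use the independence of $B_u$ and $\xi_u$ for Poisson nodes, and Minkowski's inequality for Gaussian nodes. This yields
$$\|H_u\|_r\le\exp(e^{Cr}),\qquad u\in V_1\cup V_2,\quad r\ge1.\tag{3}$$
Thus $\mathbb EW_{st}\le C$ when $m\le2$. By Markov's inequality, (2) applies with constant $L$ and $\pi=1/2$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** By Minkowski's inequality, the bound (3) also holds for $B_u$ with $u\in V_3$, and for $H_u$ with $u\in V_3$ Gaussian. Suppose a variable $Y$ satisfies (3), and let $y$ be large. Choosing $r$ with $e^{Cr}=\frac12\log y$ gives
$$\mathbb P(Y>y)\le y^{-r/2}\le e^{-c\ell_1(y)}.$$
For Poisson $u\in V_3$, the event $H_u>y$ requires $B_u>\frac12\log y$ or $\xi_u>\sqrt y$. Hence there is a constant $y_0$ such that
$$\mathbb P(H_u>y)\le e^{-c\ell_2(y)}\le\tfrac12,\qquad u\in V_1\cup V_2\cup V_3,\quad y\ge y_0.\tag{4}$$

Take $y=\max\{y_0,d^{1/4}\}$. By Harris's inequality, all $H_u$ with $u\in\mathcal N$ are at most $y$ with probability at least $\exp(-Cde^{-c\ell_2(y)})$. Apply (2) with $L=(2+2\lambda)y$.

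For fixed $d$, this gives $O(\beta^{-2}\log p)$. For large $d$, the factors $Cd$ and $e^{CL^2}=e^{O(\sqrt d)}$ are absorbed by decreasing $c$, since $\ell_2(d)=o(\log d)$.

**Lower bound.** We first note that, along a chain, for fixed $j$ and large $y$,
$$\mathbb P(U_j\ge y)\ge e^{-C\ell_{j-1}(y)}.\tag{5}$$
For $j=1$, use $\mathbb P(U_1=\lceil y\rceil)=e^{-1}/\lceil y\rceil!$. By Chebyshev's inequality, a Poisson variable with mean $\mu\ge8$ is at least $\mu/2$ with probability at least $1/2$. Therefore
$$\mathbb P(U_{j+1}\ge y)\ge\tfrac12\,\mathbb P\big(U_j\ge a^{-1}\log2y\big),$$
and (5) follows by induction.

We also use the following identity for an exponential family with natural parameter $b$ and statistic $Y$:
$$\mathrm{KL}(\mathbb P_b\|\mathbb P_0)=\int_0^bz\operatorname{Var}_z(Y)\,dz\le\frac{b^2}2\sup_{z\text{ between }0\text{ and }b}\operatorname{Var}_z(Y).\tag{6}$$

Consider a hub model, and put $w=a/k$. Let $\Lambda_i$ be the exponential of the field at the last node of chain $i$. The $\Lambda_i$ are independent and identically distributed, and they are independent of the $Q_j$. Put $\Lambda=\sum_i\Lambda_i$ and $q=\mathbb P(\Lambda_1\ge2/w)$.

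Condition on the earlier blocks, and suppose that $S$ has field $z\le0$. Summing out its $k$ neighbors shows that the probability of $S=x$ is proportional to $e^{zx}\exp(\Lambda e^{-wx})/x!$. Comparing with $x=0$, and using $1-e^{-w}\ge w/2$, this probability is at most $e^{-w\Lambda/2}/x!$ for $x\ge1$. The conditional variance of $S$ is thus at most $2e\cdot e^{-w\Lambda/2}$. Also,
$$\mathbb Ee^{-w\Lambda/2}\le(1-q+q/e)^k\le e^{-kq/2}.$$

In model $j$, the field of $S$ is $-\beta\widetilde Q_j$. By (6), the divergence from model $j$ to the model with no edge from any $Q_j$ is at most $C\beta^2e^{-kq/2}$. When $p\ge2md$, there are at least $p/2$ choices of $j$. For large $p$, Fano's inequality shows that graph recovery requires
$$n\ge c\,\beta^{-2}e^{kq/2}\log p.\tag{7}$$

For $m=3$, (5) gives $q=\mathbb P(U_2\ge a^{-1}\log(2k/a))\ge e^{-C\ell_2(d)}$. Substituting into (7) and increasing $C$ proves the theorem. ∎

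**Exponential variables.** The derivation of (7) used only the independence properties of the $\Lambda_i$, and that $\widetilde Q_j\ge0$ has a finite second moment. Take two blocks, let the first consist of independent standard exponential variables, and give the chain edges weight $\gamma\in(1,\lambda-1]$. Then $q=(w/2)^{1/\gamma}$. So (7) gives $n\ge c\beta^{-2}\exp(cd^{1-1/\gamma})\log p$, as claimed in Section 4.

### A.5 Proof of Theorem 3

**Lower bound.** Use the Poisson–Gaussian–Ising models, with $k=2^h$ the largest power of two satisfying $(m+2)k\le p$. Let $\Sigma=(I-J)^{-1}=\sum_jJ^j$. Its row sums are at most $2$. All its entries are at least $a^{2h}$, because the tree has diameter $2h$. Put $w=a^{2h+2}\ge p^{-C}$.

Let $v$ be the vector of counts at the chain ends, and let $\sigma$ be the vector of binary variables. Index both by the leaves, and extend them by zero to the other tree nodes. Integrating out the Gaussian variables gives
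$$\mathbb P(\sigma\mid v)\propto\exp\Big\{\frac{a^2}2(v+\sigma)^\top\Sigma(v+\sigma)+\beta\sum_{\{l,l'\}\in F}\sigma_l\sigma_{l'}\Big\}.$$
Given the other binary variables, the coefficient of $\sigma_l$ is at least $w\|v\|_1-2a^2-2\beta\ge w\|v\|_1-1$. A union bound gives
$$\mathbb P(\sigma\not\equiv1\mid v)\le\epsilon(v):=e^2k\,e^{-2w\|v\|_1}.$$
The same bound holds if the weights on $F$ are any numbers in $[0,\beta]$.

Let $q=\mathbb P(U_{m-1}\ge1/w)$. By (5), $q\ge e^{-C\ell_{m-2}(p)}$. The chains are independent, so for large $p$,
$$\mathbb E\epsilon(v)\le e^2k\,e^{-kq/2}\le\exp\big(-pe^{-C\ell_{m-2}(p)}\big).\tag{8}$$

Neither the law of the chains nor the law of the Gaussian variables given $(v,\sigma)$ depends on $F$. Any two choices of $F$ therefore give laws within total variation distance $\mathbb E\epsilon(v)$. This proves the second assertion of the theorem.

Now compare the empty graph with a single edge $\{l,l'\}$. For each edge weight in $[0,\beta]$, we have $\operatorname{Var}(\sigma_l\sigma_{l'}\mid v)\le4\epsilon(v)$. By (6), the divergence is at most $2\beta^2\mathbb E\epsilon(v)$. Success with probability $2/3$ under both models requires total variation distance at least $1/3$ between the sample laws. Pinsker's inequality then gives $n\ge(9\beta^2\mathbb E\epsilon(v))^{-1}$, and (8) completes the lower bound.

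For blocks of a single type, move the binary nodes to a new last block. The Gaussian variable $Y_l$ at leaf $l$ then has conditional law $N(a(\Sigma v)_l,\Sigma_{ll})$ given $v$. Hence
$$\mathbb P(\sigma_l=-1\mid v)\le e^{4\beta}\,\mathbb E[e^{-2aY_l}\mid v]\le e^{4\beta+4a^2}e^{-2w\|v\|_1}\le\epsilon(v)/k .$$
The divergence bound follows as before, now conditioning on the Gaussian variables as well.

**Upper bound.** Let $\mathcal N^+$ consist of $\mathcal N$ and all nodes with a directed path into $\mathcal N$. Then $|\mathcal N^+|\le4md^m\le4m\sqrt p$.

By (3), there is a constant $C_0$ with $\mathbb P(H_u\le C_0)\ge1/2$ for all $u\in V_1$. For a sufficiently large constant $\kappa$, set
$$z=\frac{\log^{(m-2)}(p^{1/8})}{2\kappa^2},\qquad T_1=\kappa z,\qquad T_{j+1}=e^{\kappa T_j}.$$
For large $p$, we have $z\ge1$ and $2\kappa T_{j+1}\le\exp(2\kappa T_j)$. Hence $T_{m-1}\le p^{1/8}$.

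Let $E$ be the event that $\xi_u\le z$ for all $u$, and that $H_u\le C_0$ for all $u\in\mathcal N^+\cap V_1$. Since $z\log z\ge c\ell_{m-2}(p)$, Harris's inequality gives
$$\mathbb P(E)\ge\exp\big(-2pe^{-c\ell_{m-2}(p)}-C\sqrt p\big).$$
Put $C_1=4\lambda+3$. We claim that on $E$:

1. $H_u\le T_j$ for every $u\in V_{\le j}$;
2. $H_u\le C_1T_{j-1}$ for every $u\in\mathcal N^+\cap V_{\le j}$, when $j\ge2$.

Item 1 is immediate for $j=1$. If it holds for $j$, then $B_u\le2\lambda T_j$ throughout $V_{j+1}$. Poisson nodes there have $H_u\le ze^{2\lambda T_j}\le T_{j+1}$. Gaussian nodes there have
$$H_u\le1+2(2\lambda T_j+z)\le C_1T_j\le T_{j+1}.$$
This proves item 1. It also proves item 2 for all nodes except the Poisson nodes of $V_j$ itself.

For those nodes, use that their parents lie in $\mathcal N^+$. If $j=2$, then $H_u\le ze^{\lambda+\lambda C_0}\le T_1$. If $j\ge3$, induction gives $H_u\le z\exp(\lambda+\lambda C_1T_{j-2})\le T_{j-1}$. This proves item 2.

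It follows that $W_{st}\le Cp^{1/8}$ on $E$. By (2), a sufficient sample size is
$$Cd\beta^{-2}\log p\cdot\exp\big(C\sqrt p+4pe^{-c\ell_{m-2}(p)}\big).$$
Since $\ell_{m-2}(p)$ tends to infinity and is $o(\log p)$, decreasing $c$ gives the stated bound. ∎

### A.6 Proof of Proposition 1

Here constants may also depend on $d$ and $K$.

**(a)** We have $R=I$, so $W_{st}$ depends only on the $\xi_u$ with $u\in\mathcal N^+$. There are at most $4md^m$ of these. With probability at least $c$, they are all at most $2$, and then $W_{st}\le C$. Apply (2).

**(b)** By (2) and a union bound over $\mathcal N$, it suffices to show that the $H_u$ are tight, uniformly over nodes and models. For the first three blocks, this is (4). For Poisson nodes in $V_4$, it follows from (4), since they have at most $d$ parents.

Let $u\in V_4$ be Gaussian, and let $j(v)$ be the distance from $u$ to $v$ in the Gaussian graph. By (C1), $R_{uv}\le2^{1-j(v)}$. By (4), for large $y$, the probability that some $v$ has $B_v+\xi_v>y(3/2)^{j(v)}$ is at most
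$$C\sum_{j\ge0}(1+j)^K\exp\big\{-c\,\ell_2\big(y(3/2)^j\big)\big\}.$$
The series converges because $\ell_2((3/2)^j)/\log j\to\infty$. It tends to zero as $y\to\infty$, by dominated convergence. Outside this event,
$$H_u\le1+2yK\sum_{j\ge0}(1+j)^K(3/4)^j\le Cy .$$

**(c)** Replace the tree by a path of $k=\lfloor(p-2)/5\rfloor$ Gaussian nodes. Give each its own chain of length four, and attach binary nodes only to the two endpoints. All degrees are at most three, and all entries of $\Sigma$ are at least $a^k$. The lower bound argument of Section A.5 applies with $w=a^{k+2}$. By (5),
$$q=\mathbb P(U_4\ge1/w)\ge e^{-C\ell_3(1/w)}\ge e^{-C'\ell_2(p)}=p^{-o(1)}.$$
Hence $n\ge\beta^{-2}\exp(p^{1-o(1)})$. ∎

### A.7 Proof of Theorem 4

**(a)** Put $\gamma_j=\alpha^{j-1}/2$. We show by induction that
$$\|\widetilde H_u\|_r\le Cr^{\gamma_j},\qquad u\in V_{\le j},\quad r\ge1.$$
For Gaussian nodes, $\|\xi_u\|_r\le C\sqrt r$. For Poisson nodes, $\|\xi_u\|_r\le Cr$ and $\psi(y)\le C\sqrt y$, so $\|\psi(\xi_u)\|_r\le C\sqrt r$. Moreover,
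$$\psi(e^{B_u}\xi_u)\le C\big(B_u^\alpha+\psi(\xi_u)\big).$$
Since $B_u=\lambda$ in $V_1$, these facts prove the case $j=1$.

If the claim holds for $j$, Minkowski's inequality gives $\|B_u\|_r\le Cr^{\gamma_j}$ for $u\in V_{j+1}$. The same bound follows for the Gaussian envelopes in that block. For Poisson nodes, use $\|B_u^\alpha\|_r=\|B_u\|_{\alpha r}^\alpha\le Cr^{\gamma_{j+1}}$. This completes the induction.

In particular, every node satisfies $\|B_u\|_r\le Cr^\gamma$ with $\gamma=\alpha^{m-2}/2<1$. Therefore
$$\mathbb Ee^{B_u}\le1+\sum_{r\ge1}\frac{C^rr^{\gamma r}}{r!}\le C'.$$
So every $H_u$ has bounded mean, and (2) applies with constant $L$ and $\pi=1/2$.

**(b)** Use the hub models, with the first node of each chain made standard Gaussian. The field of $U_2$ is $aU_1$.

Suppose a Poisson node $U_j$ with $j<m$ has field at least $y$, where $y$ is large. With probability at least $1/2$, we have $U_j\ge e^y/2$. In that case $U_{j+1}$ has field at least $cy^\alpha$. Thus, given $U_1\ge y$, the field of $U_m$ is at least $cy^{\alpha^{m-2}}$ with probability at least $2^{-m}$.

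Take $y=C(\log d)^{1/\alpha^{m-2}}$, so that this field exceeds $\log(2/w)$. The Gaussian tail gives
$$q\ge2^{-m}\,\mathbb P(U_1\ge y)\ge\exp\big\{-C(\log d)^{2/\alpha^{m-2}}\big\}=d^{-o(1)},$$
because $\alpha^{m-2}>2$. Now (7) proves (b).

This argument used only that $\psi\ge0$, that $\psi(x)\ge c\log^\alpha x$ for large $x$, and that $\mathbb E\psi(Q_j)^2<\infty$. For $\psi(x)=x^\varepsilon$, it therefore applies with $\alpha=3$ and $m=3$. ∎
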